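# Sequential characterizations of approximate solutions with set-valued maps: the exact constraint hypothesis and sharp rates for hyperbolic data

Claude

*Autonomous unpublished manuscript*

**Abstract** Sisarat, Wangkeeree and Tanaka characterized approximate weak Pareto optimal solutions of finite-dimensional convex vector problems with set-valued maps by sequences of Lagrange multipliers. This paper weakens the hypotheses of their theorem and makes its conclusion quantitative. For cone-convex objectives with lower semicontinuous marginal functions, all assumptions on the constraint map are replaced by one geometric condition. This condition is necessary and sufficient for the characterization to hold for all such objectives. The least error attainable with multipliers of a given size is also determined. An explicit rate is obtained when the constraints and the domain of the objective are described by cone-convex polynomial maps of degree at most $d\ge2$ over hyperbolicity cones, in $\nu$ variables including locally bounded auxiliary ones. If the solution is exact or the feasible set is bounded, multipliers of size $l$ then achieve the error $O(l^{-1/(d^\nu-1)})$ without a constraint qualification. The exponent is independent of the cones and of the number of constraints, and it is best possible for even $d$.

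**Keywords** Set-valued maps · Approximate weak Pareto optimal solutions · Sequential Lagrange multipliers · Hölder error bounds · Hyperbolicity cones

**Mathematics Subject Classification** 90C25 · 90C29 · 90C31 · 90C46

## 1 Introduction

A convex program that violates every constraint qualification may have no Lagrange multiplier, but its solutions can still be recognized by sequences of multipliers. Conditions of this kind were developed for scalar problems in [6,12,22], for their approximate solutions in [2], for vector problems in [7] and for set-valued problems in [10]. Other approaches restrict the problem to a face [5,19] or use convex processes as multipliers [8].

For the approximate weak Pareto optimal solutions of Rong and Wu [18], Sisarat, Wangkeeree and Tanaka [20, Theorem 2] obtained a sequential characterization through approximate subdifferentials of marginal functions. They require a cone-convex constraint map with proper lower semicontinuous marginal functions, together with a compactness or attainment assumption called (A). Their theorem, like the other sequential results just cited, asserts that suitable sequences exist. It does not say how large the multipliers must be to reach a given accuracy, although this matters when the condition is used as a stopping test.

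The size of multipliers is closely tied to error bounds. Hölder error bounds without a Slater point are known for convex quadratic systems [23], linear matrix inequalities [21] and symmetric cones [14]. For systems of convex polynomials of degree at most $d$ in $\nu$ variables, Borwein, Li and Yao [4] obtained the exponent $1/D'$, where

$$D'=\min\left\{\frac{(2d-1)^\nu+1}{2},\ \binom{\nu-1}{\lfloor(\nu-1)/2\rfloor}d^\nu\right\}.$$

Hyperbolicity cones include the orthants, the second-order cones and the semidefinite cones. They are amenable [15], but amenability alone does not supply an exponent.

The purpose of this work is to improve [20, Theorem 2] in both its hypotheses and its conclusion. Keeping the convexity and semicontinuity assumptions on the objective, we find the exact condition on an arbitrary constraint map under which the characterization holds. We also compute the least error for each bound on the multipliers. This part uses Fenchel duality and the classical link between multipliers and penalty parameters [3,17].

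We then prove the rate $l^{-1/(d^\nu-1)}$ for polynomial constraints over hyperbolicity cones, provided that the solution is exact or the feasible set is bounded. The objective can be any cone-convex map with full domain, and certain restricted domains are also allowed. The main new ingredient is an error bound on bounded sets with exponent $1/d^\nu$. It improves the exponent of [4] for $d\ge2$ and $\nu\ge3$. For general hyperbolicity cones it is, to our knowledge, new even for affine constraints.

Section 2 fixes the notation and recalls the tools. Section 3 contains the general characterization and shows that its hypothesis cannot be weakened. Section 4 proves the rate and its sharpness, and Sect. 5 concludes.

## 2 Preliminaries

All spaces are Euclidean, and $\mathbb B(x,R)$ is a closed ball. We write $\sigma_E$ and $\delta_E$ for the support and indicator functions of a set $E$, $f^*$ for the conjugate of $f$, and $S^+$ for the dual of a cone $S$. For $\epsilon\ge0$ and a function $f$ that is finite at $\bar x$, put

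$$\partial_\epsilon f(\bar x):=\{u: f(x)\ge f(\bar x)+\langle u,x-\bar x\rangle-\epsilon\ \text{ for all }x\}.$$

This set is empty by convention if $f(\bar x)$ is not finite. Put also $N^\epsilon_E(\bar x):=\partial_\epsilon\delta_E(\bar x)$.

Throughout, $K\subseteq\mathbb R^p$ is a pointed closed convex cone with nonempty interior, $S\subseteq\mathbb R^m$ is a closed convex cone, and $C\subseteq\mathbb R^n$ is closed and convex. For $F:\mathbb R^n\rightrightarrows\mathbb R^p$ and $\lambda\in K^+$, let

$$\operatorname{epi}F:=\operatorname{gph}F+(\{0\}\times K),\qquad \varphi_{\lambda\circ F}(x):=\inf\{\langle\lambda,y\rangle:y\in F(x)\},$$

with $\inf\emptyset=+\infty$. The map $F$ is *$K$-convex* if $\operatorname{epi}F$ is convex, in which case every marginal function $\varphi_{\lambda\circ F}$ is convex. It is *nonnegatively $K$-lsc* if all these functions are lower semicontinuous. The same terminology applies to $G:\mathbb R^n\rightrightarrows\mathbb R^m$ with the cone $S$, and to single-valued maps.

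We study the problem

$$\min\nolimits_K F(x)\quad\text{subject to}\quad x\in A:=\{x\in C:G(x)\cap(-S)\ne\emptyset\},\tag{P}$$

and we set $\Omega:=A\cap\operatorname{dom}F$. Fix $\theta\in K$ and $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar x\in A$. This pair is a *$\theta$-weak Pareto optimal solution* of (P) if

$$(F(\Omega)-\bar y+\theta)\cap(-\operatorname{int}K)=\emptyset.$$

**Remark 1** Let $\Phi$ be convex and finite at $\bar x$. Suppose that $\Phi\ge\beta$ on $\mathbb B(\bar x,R)$, where $R>0$, and that $\Phi\ge\Phi(\bar x)$ on the boundary of this ball. Convexity along rays from $\bar x$ gives $\Phi\ge\Phi(\bar x)$ outside the ball. Hence $\Phi\ge\beta$ everywhere.

A homogeneous polynomial $P$ of degree $N$ on a space $V$ is *hyperbolic* with respect to $e\in V$ if $P(e)\ne0$ and $t\mapsto P(te-z)$ has only real roots for every $z\in V$. We normalize $P(e)=1$ and call these roots the *eigenvalues* of $z$. The *hyperbolicity cone* $H(P)$ consists of the points with no negative eigenvalue. In particular, $H(P)=V$ when $N=0$.

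**Lemma 1** *Let $P$ be hyperbolic with respect to $e$, of degree $N\ge1$.*

(i) [9] *The set $H(P)$ is a closed convex cone. Its interior consists of the points whose eigenvalues are all positive, and $P$ is hyperbolic with respect to each such point.*

(ii) [11,13] *For any $f,x\in V$ there are real symmetric $N\times N$ matrices $B,X$ such that*
$$P(s_1f+s_2x+te)=\det(s_1B+s_2X+tI)\quad\text{for all }s_1,s_2,t\in\mathbb R.$$

By (i), the function $z\mapsto\min\{t\ge0:te-z\in H(P)\}$ is finite and sublinear. It is the maximum of $0$ and the eigenvalues of $z$. Thus all eigenvalues of $z$ are bounded in modulus by a constant times $\|z\|$.

Every real factor $P_1$ of $P$ is hyperbolic with respect to $e$, and $H(P)\subseteq H(P_1)$. A Cartesian product of hyperbolicity cones is the hyperbolicity cone of the product of the polynomials.

## 3 Sequential Lagrange multiplier conditions with prescribed size

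In this section no assumption is made on $G$. Define

$$\mathcal E:=\operatorname{cl}\operatorname{co}(\operatorname{epi}G),\qquad \bar A:=\{x\in C:(x,0)\in\mathcal E\},$$

$$\psi(x):=\operatorname{dist}((x,0),\mathcal E)+\operatorname{dist}(x,C).$$

The function $\psi$ is finite and convex, and its zero set is $\bar A\supseteq A$. We use the following condition at $\bar x$.

**(B)** Every $x\in\bar A$ belongs to the closure of $A\cap[\bar x,x]$.

**Remark 2** The hypotheses of [20] imply $\bar A=A$, and hence (B). Indeed, if $G$ is $S$-convex and nonnegatively $S$-lsc, then for each $\mu\in S^+$ the set $\{(x,z):\varphi_{\mu\circ G}(x)\le\langle\mu,z\rangle\}$ is closed and convex and contains $\operatorname{epi}G$. So every $x\in\bar A$ satisfies $\varphi_{\mu\circ G}(x)\le0$ for all $\mu\in S^+$. Under Assumption (A), this gives $x\in A$ by [20, Eq. (2)].

Given $\lambda\in K^+$, a *$\lambda$-certificate* consists of $\mu\in S^+$, numbers $\epsilon,\eta,\zeta\ge0$ and vectors

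$$u\in\partial_\epsilon\varphi_{\lambda\circ F}(\bar x),\qquad v\in\partial_\eta\varphi_{\mu\circ G}(\bar x),\qquad w\in N_C^\zeta(\bar x).$$

Its *size* is $\max\{\|(v,\mu)\|,\|w\|\}$, its *residual* is $\|u+v+w\|$, and its *gap* is

$$r:=\epsilon+\eta+\zeta-\varphi_{\mu\circ G}(\bar x)+\langle\lambda,\bar y-\theta\rangle-\varphi_{\lambda\circ F}(\bar x).$$

The size and the residual together also bound $\|u\|$. The conditions of [20, Theorem 2] say precisely that, for some $\lambda\in K^+\setminus\{0\}$, there is a sequence of $\lambda$-certificates with

$$u_l+v_l+w_l\to0\quad\text{and}\quad r_l\to0.\tag{1}$$

For $M>0$ and $\rho\ge0$, put

$$\Gamma_\lambda(M,\rho):=\sup_{x\in\mathbb R^n}\big\{\langle\lambda,\bar y-\theta\rangle-\varphi_{\lambda\circ F}(x)-M\psi(x)-\rho\|x-\bar x\|\big\}.\tag{2}$$

**Lemma 2** *Suppose that $\varphi_{\lambda\circ F}$ is proper and convex, and let $r\in\mathbb R$. There is a $\lambda$-certificate with size at most $M$, residual at most $\rho$ and gap $r$ if and only if $r\ge\Gamma_\lambda(M,\rho)$.*

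*Proof* After a translation, $\bar x=0$. Write $\varphi:=\varphi_{\lambda\circ F}$ and $\alpha:=\langle\lambda,\bar y-\theta\rangle$.

Take such a certificate. The inequality $\langle v,x\rangle-\langle\mu,z\rangle\le\eta-\varphi_{\mu\circ G}(0)$ holds on $\operatorname{gph}G$, and it extends to $\mathcal E$ because $\mu\in S^+$. Projecting onto $\mathcal E$ and $C$, we obtain for every $x$

$$\begin{aligned}
\langle u,x\rangle&\le\varphi(x)-\varphi(0)+\epsilon,\\
\langle v,x\rangle&\le\eta-\varphi_{\mu\circ G}(0)+M\operatorname{dist}((x,0),\mathcal E),\\
\langle w,x\rangle&\le\zeta+M\operatorname{dist}(x,C).
\end{aligned}$$

Their sum gives $-\rho\|x\|\le r-\alpha+\varphi(x)+M\psi(x)$. Hence $r\ge\Gamma_\lambda(M,\rho)$.

Conversely, let $r\ge\Gamma_\lambda(M,\rho)$. Taking $x=0$ in (2) shows that $\Gamma_\lambda(M,\rho)$ is then finite. Consider the finite convex functions

$$f_1:=M\operatorname{dist}((\cdot,0),\mathcal E),\qquad f_2:=M\operatorname{dist}(\cdot,C),\qquad f_3:=\rho\|\cdot\|.$$

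By [17, Theorem 16.4], the conjugate of $\varphi+f_1+f_2+f_3$ is the infimal convolution of the four conjugates, and the infimum is attained. Since $f_3^*=\delta_{\mathbb B(0,\rho)}$, there are $u,v,w$ with $\|u+v+w\|\le\rho$ and

$$\varphi^*(u)+f_1^*(v)+f_2^*(w)=\Gamma_\lambda(M,\rho)-\alpha.$$

For a nonempty closed convex set $E$, the conjugate of $M\operatorname{dist}(\cdot,E)$ is $\sigma_E+\delta_{\mathbb B(0,M)}$. Thus $\|w\|\le M$ and $f_2^*(w)=\sigma_C(w)$. The rule for composing a finite convex function with a linear map [17, Theorem 16.3] gives $\mu$ with $\|(v,\mu)\|\le M$ and $f_1^*(v)=\sigma_{\mathcal E}(v,-\mu)$. This value is finite, so $\mu\in S^+$.

We have $\varphi_{\mu\circ G}\ge\langle v,\cdot\rangle-\sigma_{\mathcal E}(v,-\mu)$ and $G(0)\neq\emptyset$, so $\varphi_{\mu\circ G}(0)$ is finite. Therefore the nonnegative numbers

$$\epsilon:=\varphi^*(u)+\varphi(0),\qquad \eta:=\sigma_{\mathcal E}(v,-\mu)+\varphi_{\mu\circ G}(0),\qquad \zeta:=\sigma_C(w)$$

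complete a certificate with gap $\Gamma_\lambda(M,\rho)$. Increasing $\zeta$ raises the gap to $r$. □

**Theorem 1** *Let $F$ be $K$-convex and nonnegatively $K$-lsc, and let* (B) *hold. The following statements are equivalent.*

(i) *$(\bar x,\bar y)$ is a $\theta$-weak Pareto optimal solution of* (P).

(ii) *There is $\lambda\in K^+\setminus\{0\}$ with $\varphi_{\lambda\circ F}\ge\langle\lambda,\bar y-\theta\rangle$ on $\bar A$.*

(iii) *There are $\lambda\in K^+\setminus\{0\}$ and a sequence of $\lambda$-certificates satisfying* (1).

*The same vectors $\lambda$ occur in* (ii) *and* (iii). *For each of them, the gaps of the certificates with size at most $M$ and residual at most $\rho$ are exactly the real numbers $r\ge\Gamma_\lambda(M,\rho)$.*

*Proof* (i)⇒(ii). Suppose that some $x\in\bar A$ and $y\in F(x)$ satisfy $y\in\bar y-\theta-\operatorname{int}K$. By (B), there are $t_i\in[0,1]$ with $t_i\to1$ and $x_i:=(1-t_i)\bar x+t_ix\in A$. The point $(1-t_i)\bar y+t_iy$ lies in $F(x_i)+K$, and for large $i$ it also lies in $\bar y-\theta-\operatorname{int}K$. This contradicts (i). Hence the nonempty convex set $F(\bar A)+K$ misses $\bar y-\theta-\operatorname{int}K$, and separation yields (ii).

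(ii)⇒(iii). Write $\varphi:=\varphi_{\lambda\circ F}$ and $\alpha:=\langle\lambda,\bar y-\theta\rangle$. The lower semicontinuous convex function $\varphi$ is finite at $\bar x$, so it is proper [17, Corollary 7.2.1]. Fix $\tau>0$ and choose $R>0$ with $\tau R\ge\varphi(\bar x)-\alpha+\tau$. The compact sets

$$\{x\in\mathbb B(\bar x,R):\varphi(x)+M\psi(x)\le\alpha-\tau\},\qquad M=1,2,\dots,$$

decrease. A point in all of them would lie in $\bar A$ and contradict (ii), so one of them is empty.

For that $M$, the function $\Phi:=\varphi+M\psi+\tau\|\cdot-\bar x\|$ is at least $\alpha-\tau$ on the ball and at least $\varphi(\bar x)=\Phi(\bar x)$ on its boundary. Remark 1 gives $\Gamma_\lambda(M,\tau)\le\tau$. By Lemma 2, there is a certificate with residual at most $\tau$ and gap $\tau$. Now take $\tau=1/l$.

(iii)⇒(ii). The existence of a certificate makes $\varphi$ proper. For $x\in\bar A$, Lemma 2 gives

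$$r_l\ge\alpha-\varphi(x)-\|u_l+v_l+w_l\|\,\|x-\bar x\|,$$

and (ii) follows in the limit.

Finally, (ii) implies (i) because $A\subseteq\bar A$ and $\lambda$ is positive on $\operatorname{int}K$. The last assertion is Lemma 2. □

By Remark 2, Theorem 1 contains [20, Theorem 2]. The next result shows that (B) cannot be weakened.

**Theorem 2** *If* (B) *fails at $\bar x\in A$, then statement* (i) *of Theorem 1 holds and statement* (iii) *fails for some $\theta\in K$, some $\bar y$, and some $K$-convex map $F$ whose marginal functions are proper and lower semicontinuous.*

*Proof* There are $x'\in\bar A\setminus\{\bar x\}$ and $\tau\in[0,1)$ such that $x_t:=(1-t)\bar x+tx'\notin A$ for $\tau<t\le1$. Choose $b\in\operatorname{int}K$. Let $F(x_t):=\{-tb\}$ for $t\in[0,1]$, and let $F$ be empty elsewhere. This map has the stated properties.

Put $\bar y:=0$ and $\theta:=\tau b$. Then $F(\Omega)+\theta\subseteq K$, so (i) holds. However, $\varphi_{\lambda\circ F}(x')=-\langle\lambda,b\rangle<-\langle\lambda,\theta\rangle$ for every $\lambda\in K^+\setminus\{0\}$, so (ii) fails. The proof of (iii)⇒(ii) did not use (B), and therefore (iii) fails too. □

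**Example 1** Let $C:=\mathbb R$, $S:=\mathbb R\times\mathbb R_+$ and $G(x):=\{z\in\mathbb R^2:\exp(z_1)-x\le z_2\}$. This map is used in [20] to motivate Assumption (A), which it violates. Here $\operatorname{epi}G=\{(x,z):x+z_2>0\}$, so $A=(0,\infty)$ and $\bar A=[0,\infty)$. Thus (B) holds at every feasible point, and Theorem 1 applies.

Condition (B) also admits nonconvex maps. For $G(x):=\{x^4-x^2\}$, $S:=\mathbb R_+$ and $C:=\mathbb R$, the inequality $x^4-x^2\ge2(|x|-1)$ gives $\bar A=A=[-1,1]$.

In general, the convergence in (1) can be arbitrarily slow relative to the size, even under the hypotheses of [20].

**Example 2** Let $(\tau_l)$ be a sequence in $(0,1/2]$ decreasing to $0$. Take $K=S:=\mathbb R_+$, $C:=[-1,1]$, $F(x):=\{-x\}$ and $G(x):=\{g(x)\}$, where

$$g(x):=\sum_{i\ge1}2^{-i}\max\{x-2\tau_i,0\}.$$

Then $A=[-1,0]$, and $(0,0)$ is a solution for $\theta=0$. We have $\psi(2\tau_l)\le g(2\tau_l)\le2^{1-l}\tau_l$. Fix $\lambda>0$ and take $x=2\tau_l$ in (2). By Lemma 2, for large $l$, the gap and the residual of any $\lambda$-certificate of size at most $l$ add up to at least $\lambda\tau_l$.

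## 4 A sharp rate for hyperbolic constraints

Fix an integer $d\ge2$. We call a set *$d$-hyperbolic* if it has the form $\{\xi:g(\xi)\in-H\}$, where $H$ is a hyperbolicity cone and $g$ is an $H$-convex polynomial map of degree at most $d$. Examples are polyhedra, spectrahedra, and solution sets of finitely many convex or matrix-convex polynomial inequalities of degree at most $d$.

We say that **Assumption (H)** holds if there are $d$-hyperbolic sets $W_i\subseteq\mathbb R^n\times\mathbb R^{n_i}$, $i=1,2$, with bounded sections $\{\omega:(x,\omega)\in W_i\}$, such that:

- **(H1)** $C$ is $d$-hyperbolic, and $S=T^{-1}(H)$ for a linear map $T$ and a hyperbolicity cone $H$.
- **(H2)** $F(x)=\bigcup\{F_0(x,\omega):(x,\omega)\in W_1\}$, where $F_0:\mathbb R^{n+n_1}\rightrightarrows\mathbb R^p$ is $K$-convex with nonempty values.
- **(H3)** $G(x)=\{g(x,\omega):(x,\omega)\in W_2\}$, where $g$ is an $S$-convex polynomial map of degree at most $d$.

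The values $n_i=0$ are allowed, and $F_0$ need not be polynomial. Thus every $K$-convex map with full domain satisfies (H2) with $n_1=0$. No Slater point is assumed.

We need two lemmas. Estimates like the first are known (cf. [24]), and we include a short proof.

**Lemma 3** *Let $h\ge0$ be a convex polynomial of degree at most $d$ with nonempty zero set $L$. Then $L$ is an affine subspace, and on each bounded set $\operatorname{dist}(\xi,L)\le c\,h(\xi)^{1/d}$ for some $c>0$.*

*Proof* If $h$ vanishes at two points, it vanishes on the segment between them and hence on the whole line. So $L$ is affine, and we may assume $0\in L$. A finite convex function that is constant on a line is constant on each parallel line [17, Sect. 8]. It therefore suffices to consider $\xi=tu$, with $t>0$ and $u$ a unit vector in $L^\perp$.

By compactness, $h(u)\ge c_0>0$ uniformly in $u$. The function $t\mapsto h(tu)$ is nondecreasing on $[0,\infty)$, so the polynomial $s\mapsto h(stu)$ is bounded by $h(tu)$ on $[0,1]$. By equivalence of norms, the moduli of its coefficients sum to at most $c_dh(tu)$, where $c_d$ depends only on $d$. For $t\le1$, evaluation at $s=1/t$ gives $c_0\le c_dh(tu)t^{-d}$. For $t\ge1$ we have $h(tu)\ge c_0$, which suffices on a bounded set. □

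The second lemma is the key step. It says that a hyperbolicity cone bends away from a supporting hyperplane at least quadratically in some direction, unless the polynomial vanishes on that hyperplane. Curvature at smooth boundary points was studied in [16], but here no smoothness is assumed. The proof uses the localization of [1] and needs determinantal representations only in three variables.

**Lemma 4** *Let $P$ be hyperbolic with respect to $e$. Let $\mu$ be a linear functional that is nonnegative on $H(P)$, with $\mu(e)=1$, and suppose that $P$ does not vanish identically on $\ker\mu$. Then there are $c>0$ and a linear functional $\ell$, not identically zero on $\ker\mu$, such that*

$$\ell(z)^2\le c\,\mu(z)\,\|z\|\quad\text{for all }z\in H(P).\tag{3}$$

*Proof* We use induction on $N=\deg P$. For $N=0$ no such $\mu$ exists. Let $N\ge1$, and write $H:=H(P)$ and $L:=\ker\mu$. The subspace $L_0:=H\cap(-H)$ consists of the points whose eigenvalues all vanish. It lies in $L$, and $L_0\ne L$ because $P$ vanishes on $L_0$.

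If $H\cap L=L_0$, then $\mu$ is positive on $(H\cap L_0^\perp)\setminus\{0\}$. Compactness gives $\operatorname{dist}(z,L_0)\le c\mu(z)$ on $H$. So any $\ell$ that vanishes on $L_0$ but not on $L$ satisfies (3).

Otherwise, fix $f\in(H\cap L)\setminus L_0$. Let $k$ be the multiplicity of its zero eigenvalue, and let $\pi$ be the product of its positive eigenvalues. Since $f\notin\operatorname{int}H$ and $f\notin L_0$, we have $1\le k<N$.

*Step 1: localization at $f$.* Let $\pi P_f(x)$ be the coefficient of $s^k$ in $P(f+sx)$. Then $P_f$ is a homogeneous polynomial of degree $k$.

For $x\in V$, take $B,X$ from Lemma 1(ii). In a suitable orthonormal basis, $B=\operatorname{diag}(B_0,0)$, where the eigenvalues of $B_0$ are the positive eigenvalues of $f$. Let $X'$ be the lower right $k\times k$ block of $X$. Expanding $\det(B+s(X+tI))$ in $s$ gives

$$P_f(x+te)=\det(X'+tI).\tag{4}$$

Hence $P_f$ is hyperbolic with respect to $e$. Moreover, $H\subseteq H(P_f)$, because $X\succeq0$ implies $X'\succeq0$. If $X'\succ0$, then $B+sX\succeq0$ for small $s>0$, so $f+sx\in H$ and $\mu(x)\ge0$. Thus $\mu$ is nonnegative on $H(P_f)$.

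Write $P_f=\mu^jP_1$, where $j\ge0$ and $P_1$ does not vanish identically on $L$. Then $H\subseteq H(P_1)$ and $\deg P_1<N$. If $\mu$ is nonnegative on $H(P_1)$, the induction hypothesis gives (3).

We may therefore assume that $\mu(z_0)<0$ for some $z_0\in H(P_1)$. This forces $j\ge1$. The point $e':=z_0-\mu(z_0)e$ lies in $L\cap\operatorname{int}H(P_1)$. By Lemma 1(i), either $P_1=1$ or the restriction of $P_1$ to $L$ is hyperbolic with respect to $e'$.

*Step 2: a second-order coefficient.* Let $x\in L$ with $P_1(x)\ne0$. By (4), $\det(X'+tI)=t^jP_1(x+te)$. We can thus choose the orthonormal basis so that

$$B=\begin{pmatrix}B_0&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad X=\begin{pmatrix}X_{11}&X_{12}&U\\X_{12}^{\top}&\Delta&0\\U^{\top}&0&0\end{pmatrix},$$

with blocks of orders $N-k$, $k-j$ and $j$, and with $\det\Delta=P_1(x)$. In $B+sX+s^2\tau I$, divide the second block row, the third block row and the third block column by $s$. Letting $s\to0$ and taking a Schur complement, we get

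$$P(f+sx+s^2\tau e)=s^{k+j}\Big(\pi P_1(x)\det\big(\tau I-U^{\top}B_0^{-1}U\big)+O(s)\Big).$$

Let $-\pi q(x)$ be the coefficient of $s^{k+j}\tau^{j-1}$ on the left. Then $q$ is a polynomial on $L$, defined without reference to the matrices, and

$$q(x)=P_1(x)\operatorname{tr}\big(U^{\top}B_0^{-1}U\big)\quad\text{whenever }P_1(x)\ne0.\tag{5}$$

*Step 3: $q/P_1$ is a nonzero quadratic form.* The operator norm $\|B_0^{-1}\|$ depends only on $f$. Also $\|U\|\le\|X\|\le c\|x\|$, since $X$ and $x$ have the same eigenvalues. By (5) and continuity,

$$|q(x)|\le c\|x\|^2|P_1(x)|\quad\text{on }L.\tag{6}$$

We claim that $P_1$ divides $q$ on $L$. This is clear if $P_1=1$. Otherwise, divide $q$ by $P_1$ with respect to the coordinate along $e'$. The leading coefficient of $P_1$ in this coordinate is the nonzero constant $P_1(e')$, so the quotient and the remainder are polynomials on $L$. On each line parallel to $e'$, all roots of $P_1$ are real. By (6), $q$ vanishes at each of them with at least the same multiplicity. Hence the remainder vanishes on every such line, which proves the claim.

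The polynomial $Q:=q/P_1$ satisfies $0\le Q(x)\le c\|x\|^2$ on $L$, so it is a positive semidefinite quadratic form. If $Q=0$, then (5) gives $U=0$ whenever $P_1(x)\ne0$. Since $j\ge1$, it follows that $P(x)=\det X=0$ on a dense subset of $L$, contrary to the hypothesis. So there is a nonzero linear functional $\ell_0$ on $L$ with $\ell_0^2\le Q$.

*Step 4: the estimate.* Let $z\in H$, $t:=\mu(z)$ and $x:=z-te\in L$. Suppose first that $P_1(x)\ne0$. The matrix $Z:=X+tI$ has the eigenvalues of $z$. Thus $Z\succeq0$, and so $Z^2\preceq\|Z\|Z$. The lower right $j\times j$ block of this inequality reads

$$U^{\top}U+t^2I\preceq t\|Z\|I.$$

Therefore $Q(x)\le j\|B_0^{-1}\|\,t\|Z\|\le c\,\mu(z)\|z\|$. The points $z$ with $P_1(z-\mu(z)e)\ne0$ are dense in $H$, because $H$ is the closure of its interior. So the estimate holds on all of $H$, and $\ell(z):=\ell_0(z-\mu(z)e)$ satisfies (3). □

We now combine the two lemmas in a dimension reduction modeled on [5,21,23].

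**Theorem 3** *Let $P$ be hyperbolic with respect to $e\in V$, and let $g:\mathbb R^\nu\to V$ be an $H(P)$-convex polynomial map of degree at most $d$, where $d\ge2$. Suppose that $E:=\{\xi:g(\xi)\in-H(P)\}$ is nonempty, and put*

$$\chi(\xi):=\min\{t\ge0:te-g(\xi)\in H(P)\}.$$

*Then for each bounded subset of $\mathbb R^\nu$ there is $c>0$ such that, on that subset,*

$$\operatorname{dist}(\xi,E)\le c\,\chi(\xi)^{1/d^\nu}.\tag{7}$$

*Proof* The function $\chi$ is finite and convex, so it is bounded and Lipschitz on bounded sets. In particular, an estimate with a larger exponent implies (7). Below, $\xi$ ranges over a bounded set and $c$ may change from line to line.

We use induction on $\nu$ and, for fixed $\nu$, on $N=\deg P$. If $\nu=0$ or $N=0$, then $E$ is the whole space. By restricting $P$, we may assume that $V$ is spanned by $e$ and $g(\mathbb R^\nu)$. Write $H:=H(P)$.

Suppose first that $g(\xi_0)+\gamma e\in-H$ for some $\xi_0$ and some $\gamma>0$. By $H$-convexity, the point $(\gamma\xi+\chi(\xi)\xi_0)/(\gamma+\chi(\xi))$ lies in $E$. Hence $\operatorname{dist}(\xi,E)\le\chi(\xi)\|\xi-\xi_0\|/\gamma$, and (7) follows.

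Otherwise, the convex set $g(\mathbb R^\nu)+H$ misses $-\operatorname{int}H$. Separation gives a functional $\mu$, nonnegative on $H$, with $\mu(e)=1$ and $h:=\mu\circ g\ge0$. The polynomial $h$ is convex, and $h\le\chi$. There are three cases.

*Case 1: $h\not\equiv0$.* By Lemma 3, the zero set of $h$ is a proper affine subspace $L\supseteq E$ with

$$\operatorname{dist}(\xi,L)\le c\,\chi(\xi)^{1/d}.\tag{8}$$

*Case 2: $h\equiv0$ and $P$ vanishes on $\ker\mu$.* Then $P=\mu P'$, where $P'$ is hyperbolic of degree $N-1$. The map $g$ is $H(P')$-convex because $H\subseteq H(P')$. Passing from $P$ to $P'$ only removes the eigenvalue $\mu(g(\xi))=0$ of $g(\xi)$. So $\chi$ and $E$ are unchanged, and (7) follows by induction on $N$.

*Case 3: $h\equiv0$ and $P$ does not vanish identically on $\ker\mu$.* Take $\ell$ from Lemma 4. Since $g(\mathbb R^\nu)$ spans $\ker\mu$, we have $\ell\circ g\not\equiv0$. For $t\in[0,1]$, the vector

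$$tg(\xi_1)+(1-t)g(\xi_2)-g(t\xi_1+(1-t)\xi_2)$$

lies in $H\cap\ker\mu$, where $\ell$ vanishes by (3). Thus $\ell\circ g$ is affine.

Apply (3) to $z=\chi(\xi)e-g(\xi)$, for which $\mu(z)=\chi(\xi)$. This gives $|\ell(g(\xi))|\le c\,\chi(\xi)^{1/2}$. The zero set $L$ of $\ell\circ g$ is therefore a hyperplane containing $E$. Since $d\ge2$, it satisfies (8).

To finish Cases 1 and 3, let $\xi'$ be the projection of $\xi$ onto $L$. By (8) and the Lipschitz property, $\chi(\xi')\le c\,\chi(\xi)^{1/d}$. Since $\dim L\le\nu-1$, the induction hypothesis for the restriction of $g$ to $L$ gives

$$\operatorname{dist}(\xi',E)\le c\,\chi(\xi')^{1/d^{\nu-1}}\le c\,\chi(\xi)^{1/d^\nu}.$$

Together with (8), this proves (7). □

We can now give the sequential characterization an explicit rate.

**Theorem 4** *Let* (H) *hold, and put $\nu:=n+n_1+n_2$ and $D:=d^\nu$. Suppose that $\theta=0$ or that $\Omega$ is bounded. Then $(\bar x,\bar y)$ is a $\theta$-weak Pareto optimal solution of* (P) *if and only if there are $\lambda\in K^+\setminus\{0\}$, $c>0$ and, for all large $l$, $\lambda$-certificates with*

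$$\max\{\|(v_l,\mu_l)\|,\|w_l\|\}\le l,\qquad \|u_l+v_l+w_l\|\le c\,l^{-1/(D-1)},\qquad 0\le r_l\le c\,l^{-1/(D-1)}.$$

*If $\Omega$ is bounded, one can take $u_l+v_l+w_l=0$.*

*Proof* We first check the hypotheses of Theorem 1. The closed convex set $W_i$ has no nonzero recession direction of the form $(0,\omega)$. So its part over any closed ball of $\mathbb R^n$ is compact. It follows that $\operatorname{dom}F$ is closed and that the convex set $\operatorname{epi}G$ is closed. Hence $\bar A=A$, and (B) holds.

The map $F$ is $K$-convex, because its epigraph is a projection of a convex set. Each $\varphi_{\lambda\circ F_0}$ is convex and nowhere $+\infty$, so it is either finite and continuous or identically $-\infty$. Also,

$$\varphi_{\lambda\circ F}(x)=\inf\{\varphi_{\lambda\circ F_0}(x,\omega):(x,\omega)\in W_1\}.\tag{9}$$

By the compactness just noted, $F$ is nonnegatively $K$-lsc. Theorem 1 therefore applies, and it gives sufficiency.

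For necessity, take $\lambda$ from Theorem 1(ii). Write $\varphi:=\varphi_{\lambda\circ F}$, $\varphi_0:=\varphi_{\lambda\circ F_0}$ and $\alpha:=\langle\lambda,\bar y-\theta\rangle$. Since $\varphi(\bar x)\ge\alpha$, the function $\varphi_0$ is finite, and hence Lipschitz on bounded sets. Consider the nonempty set

$$E:=\{(x,\omega_1,\omega_2):\ x\in C,\ (x,\omega_1)\in W_1,\ (x,\omega_2)\in W_2,\ Tg(x,\omega_2)\in-H\}.$$

On $E$ we have $\varphi_0(x,\omega_1)\ge\alpha$. Using the product of the four cones involved, we can apply Theorem 3 to $E\subseteq\mathbb R^\nu$. The corresponding function $\chi$ is the maximum of the functions $\chi$ of the four constraints.

Fix $R>0$ and let $x\in\mathbb B(\bar x,R)\cap\operatorname{dom}F$. Choose $\omega_1$ attaining the infimum in (9). Choose also $(x',z')\in\operatorname{epi}G$ with $\|(x'-x,z')\|\le\psi(x)$, and $\omega_2$ with $(x',\omega_2)\in W_2$ and $g(x',\omega_2)\in z'-S$. All these points stay in bounded sets that depend only on $R$.

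Each of $\operatorname{dist}(x,C)$, $\|x-x'\|$ and $\|z'\|$ is at most $\psi(x)$, so Lipschitz continuity gives $\chi(x,\omega_1,\omega_2)\le c\,\psi(x)$. By Theorem 3, some point of $E$ lies within distance $c\,\psi(x)^{1/D}$ of $(x,\omega_1,\omega_2)$. Since $\varphi_0$ is Lipschitz on bounded sets, there is $c_1>0$ with

$$\varphi(x)\ge\alpha-c_1\psi(x)^{1/D}\quad\text{on }\mathbb B(\bar x,R).$$

The number $c_1\psi^{1/D}-l\psi$ is positive only when $\psi^{1/D}<(c_1/l)^{1/(D-1)}$. Hence

$$\varphi+l\psi\ge\alpha-\kappa_l\quad\text{on }\mathbb B(\bar x,R),\qquad\text{where }\kappa_l:=c_1(c_1/l)^{1/(D-1)}.\tag{10}$$

If $\theta=0$, then $\varphi(\bar x)=\alpha$. Take $R=1$ and apply Remark 1 to $\varphi+l\psi+\kappa_l\|\cdot-\bar x\|$. By (10), we get $\Gamma_\lambda(l,\kappa_l)\le\kappa_l$.

If $\Omega$ is bounded, choose $R$ so that $\Omega$ lies in the interior of the ball. Then $\psi$ is bounded away from zero on the compact set where the boundary of the ball meets $\operatorname{dom}F$. So, for large $l$, we have $\varphi+l\psi\ge\varphi(\bar x)$ on this boundary. Now (10) and Remark 1 give $\Gamma_\lambda(l,0)\le\kappa_l$.

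In both cases, Lemma 2 provides the required certificates, with gap $\kappa_l$. □

The next example shows that the exponent is optimal. It uses a chain of inequalities that is familiar from the theory of error bounds; see, e.g., [4].

**Example 3** Let $d$ be even, $n_1=n_2=0$, $C:=\mathbb R^n$, $S:=\mathbb R^n_+$ and $b\in\operatorname{int}K$. Put

$$F(x):=\{-x_nb\},\qquad G(x):=\{(x_1^d,\ x_2^d-x_1,\ \dots,\ x_n^d-x_{n-1})\}.$$

Then (H) holds with $D=d^n$. We have $A=\{0\}$, and $(0,0)$ is a solution for $\theta=0$.

Fix $\lambda\in K^+\setminus\{0\}$ and let $\beta:=\langle\lambda,b\rangle>0$. For $t\in[0,1]$, the point with coordinates $x_i=t^{d^{n-i}}$ satisfies $\|x\|\le\sqrt n\,t$ and $\psi(x)\le t^D$. Therefore

$$\Gamma_\lambda(l,\rho)\ge(\beta-\rho\sqrt n)\,t-l\,t^D.$$

For $\rho\le\beta/(2\sqrt n)$ and $l\ge\beta$, the choice $t=(\beta/(4l))^{1/(D-1)}$ gives

$$\Gamma_\lambda(l,\rho)\ge\frac\beta4\Big(\frac{\beta}{4l}\Big)^{1/(D-1)}.$$

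By Lemma 2, no sequence of $\lambda$-certificates with sizes at most $l$ and residuals tending to zero has gaps $o(l^{-1/(D-1)})$.

**Remark 3** The assumption on $S$ in (H1) cannot be dropped, even for one variable and affine $G$. Let $s>2$ and take

$$S:=\{z\in\mathbb R^3:z_1\ge(|z_2|^s+|z_3|^s)^{1/s}\},\qquad G(x):=\{-(1,1,x)\},$$

with $C:=\mathbb R$ and $F(x):=\{-xb\}$. Then $A=\{0\}$ and $\psi(x)\le|x|^s$. The computation of Example 3 bounds the gap from below by a multiple of $l^{-1/(s-1)}$. For a hyperbolicity cone, Theorem 4 would give $O(l^{-1})$.

## 5 Conclusions

For $K$-convex, nonnegatively $K$-lsc objectives, condition (B) is exactly what the constraints must satisfy for the sequential characterization of [20] to hold. Formula (2) gives the least gap for every bound on the size and the residual. No rate is available in general. Under Assumption (H), and when $\theta=0$ or $\Omega$ is bounded, multipliers of size $l$ reach the error $O(l^{-1/(d^\nu-1)})$, and this exponent is optimal for even $d$. The constants depend on the data and are not computed here. We have not determined the rate when $\theta\ne0$ and $\Omega$ is unbounded.

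## References

1. Atiyah, M.F., Bott, R., Gårding, L.: Lacunas for hyperbolic differential operators with constant coefficients I. Acta Math. **124**, 109–189 (1970)
2. Bai, F., Wu, Z., Zhu, D.: Sequential Lagrange multiplier condition for $\epsilon$-optimal solution in convex programming. Optimization **57**, 669–680 (2008)
3. Bertsekas, D.P.: Necessary and sufficient conditions for a penalty method to be exact. Math. Program. **9**, 87–99 (1975)
4. Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J. Optim. **24**, 498–527 (2014)
5. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
6. Boţ, R.I., Csetnek, E.R., Wanka, G.: Sequential optimality conditions in convex programming via perturbation approach. J. Convex Anal. **15**, 149–164 (2008)
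7. Boţ, R.I., Grad, A., Wanka, G.: Sequential characterization of solutions in convex composite programming and applications to vector optimization. J. Ind. Manag. Optim. **4**, 767–782 (2008)
8. García-Castaño, F., Melguizo-Padial, M.Á.: Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186 (2026)
9. Gårding, L.: An inequality for hyperbolic polynomials. J. Math. Mech. **8**, 957–965 (1959)
10. Ha, T.X.D.: Lagrange multipliers for set-valued optimization problems associated with coderivatives. J. Math. Anal. Appl. **311**, 647–663 (2005)
11. Helton, J.W., Vinnikov, V.: Linear matrix inequality representation of sets. Commun. Pure Appl. Math. **60**, 654–674 (2007)
12. Jeyakumar, V., Lee, G.M., Dinh, N.: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. SIAM J. Optim. **14**, 534–547 (2003)
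13. Lewis, A.S., Parrilo, P.A., Ramana, M.V.: The Lax conjecture is true. Proc. Am. Math. Soc. **133**, 2495–2499 (2005)
14. Lourenço, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. **186**, 1–48 (2021)
15. Lourenço, B.F., Roshchina, V., Saunderson, J.: Hyperbolicity cones are amenable. Math. Program. **204**, 753–764 (2024)
16. Netzer, T., Sanyal, R.: Smooth hyperbolicity cones are spectrahedral shadows. Math. Program. **153**, 213–221 (2015)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Rong, W.D., Wu, Y.N.: $\epsilon$-weak minimal solutions of vector optimization problems with set-valued maps. J. Optim. Theory Appl. **106**, 569–579 (2000)
19. Scott, M.S.: Bilateral facial reduction: qualification-free subdifferential calculus and exact duality. arXiv:2510.12244 (2025)
20. Sisarat, N., Wangkeeree, R., Tanaka, T.: Sequential characterizations of approximate solutions in convex vector optimization problems with set-valued maps. J. Glob. Optim. **77**, 273–287 (2020)
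21. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
22. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J. Control Optim. **35**, 1434–1444 (1997)
23. Wang, T., Pang, J.-S.: Global error bounds for convex quadratic inequality systems. Optimization **31**, 1–12 (1994)
24. Yang, W.H.: Error bounds for convex polynomials. SIAM J. Optim. **19**, 1633–1647 (2009)
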